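\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\TC}{\mathcal{TC}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\Stat}{Stat}

\title{Sharp rates for first-order coarse correlated equilibria\\ on arbitrary convex action sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly projected gradient ascent in self-play approximates the first-order coarse correlated equilibria (CCE) of a smooth, possibly non-concave game. Ahunbay proved that the time-average play is an $O(T^{-1/2})$-local and $O(T^{-1/2})$-stationary CCE against all smooth test functions, provided that each action set has bounded curvature or is an acute polyhedron. His constants depend on the curvature in the first case and are exponential in the dimension in the second. We prove the local guarantee on all closed convex sets, with absolute constants. We prove the stationary guarantee, also with absolute constants, on all acute polyhedra and all convex sets with a differentiable boundary. It extends to any polyhedron with a constant that depends on the facet normals.

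On general convex sets the two notions of equilibrium separate. The stationary guarantee holds at rate $T^{-1/3}$, and no non-increasing choice of step sizes does better, even for two players in a fixed dimension. With the usual step sizes $1/\sqrt{t+1}$, the worst-case rate is exactly $T^{-1/4}$.
\end{abstract}

\section{Introduction}

The question of this paper is how the shape of the action sets affects the equilibrium guarantees of gradient ascent. Consider a game with players $N$, closed convex action sets $X_i$ with product $X$, and utility gradients $g(x)=(\nabla_i u_i(x))_{i\in N}$. Ahunbay \cite{Ahu24} tests a distribution $\sigma$ on $X$ against a function $h:X\to\R$ in two ways,
\[
\Loc_\sigma(h)=\mathbb{E}_{x\sim\sigma}\ip{\Pi_{\TC(x)}[\nabla h(x)]}{g(x)},\qquad
\Stat_\sigma(h)=\mathbb{E}_{x\sim\sigma}\ip{\nabla h(x)}{\Pi_{\TC(x)}[g(x)]},
\]
where $\Pi_{\TC(x)}$ is the projection onto the tangent cone of $X$ at $x$. The first quantity is the players' total gain from an infinitesimal deviation along $\nabla h$, and an upper bound on it defines a \emph{local} CCE. The second is the drift of $h$ under the projected gradient flow, and a two-sided bound on it defines a \emph{stationary} CCE.

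The main theorem of \cite{Ahu24} (Theorem 1.1 in its revised version) gives $O(T^{-1/2})$ bounds of both kinds after $T$ rounds of projected gradient ascent with suitable common step sizes. It leaves three issues open.

\medskip\noindent\textbf{The admissible action sets.}
Each $X_i$ must have a smooth boundary of bounded curvature, or be an \emph{acute} polyhedron, meaning that its facet normals have pairwise non-positive inner products.\footnote{The statement in the introduction of \cite{Ahu24} says ``polyhedron''. Its proof, and the condition number appearing in it, assume acuteness. Section 4.2 there leaves general polyhedra open.} This excludes most polytopes, as well as sets such as a ball cut by a half-space.

\medskip\noindent\textbf{The size of the constants.}
For a polyhedron with $m$ facets in dimension $d$, the bounds for the time-average play contain a condition number and a factor of at least $\sum_{k\le d}\binom{m}{k}$. For a player mixing over $m$ actions this factor is $2^m-1$. Even in normal-form games, the bounds are therefore informative only after exponentially many rounds.

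\medskip\noindent\textbf{The relation between the two notions.}
In \cite{Ahu24} the local guarantee for general $h$ is deduced from the stationary one, so the two come with the same rate. It is natural to ask whether this reflects the algorithm or only the analysis.

\subsection{Results \& contributions}

Suppose that $\|g\|\le G$ and that $g$ is $L$-Lipschitz. Suppose also that $\|\nabla h\|\le G_h$ and that $\nabla h$ has modulus of continuity $L_h\omega$. The players update $x^{t+1}=\Pi_X[x^t+\eta_t g(x^t)]$ with step sizes $\eta_t>0$. We write $\sigma_T$ for the uniform distribution on $x^0,\dots,x^{T-1}$, and $\tilde\sigma_T$ for the distribution along the interpolating curve of \cite{Ahu24} (Definition \ref{def:play}). Set
\begin{gather*}
\Sigma_T=\sum_{t=0}^{T-1}\eta_t,\qquad
\Delta_T=\sum_{t=0}^{T-1}\frac{h(x^{t+1})-h(x^t)}{\eta_t},\qquad
\Omega_T=GL_h\sum_{t=0}^{T-1}\omega(G\eta_t),\\
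E_T=\Omega_T+GG_h(2+L\Sigma_T),\qquad
B_T=GG_h\sqrt{T(1+2L\Sigma_T)}.
\end{gather*}
None of these expressions involves the dimension or the geometry of $X$.

\begin{theorem}\label{thm:main}
Let the $X_i$ be arbitrary non-empty closed convex sets.
\begin{enumerate}
\item The time-average play has the local guarantee
\[ T\Loc_{\sigma_T}(h)\le\Delta_T+E_T. \]
\item If each $X_i$ has a differentiable boundary or is an acute polyhedron, then
\[ |T\Stat_{\sigma_T}(h)-\Delta_T|\le 2E_T. \]
If arbitrary polyhedra are also allowed, the factor $2$ is replaced by a constant that depends only on their facet normals.
\item With no assumption on the $X_i$,
\[ |T\Stat_{\sigma_T}(h)-\Delta_T|\le\Omega_T+B_T. \]
\item With no assumption on the $X_i$ or on $\omega$, both $|T\Stat_{\tilde\sigma_T}(h)-\Delta_T|$ and $T\Loc_{\tilde\sigma_T}(h)-\Delta_T$ are at most $B_T+\frac12GG_hL\Sigma_T$.
\end{enumerate}
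\end{theorem}

If $|h|\le M$ and the step sizes are non-increasing, summation by parts gives $|\Delta_T|\le 2M/\eta_{T-1}$. For Lipschitz $\nabla h$, parts 1 and 2 then give error $O(T^{-1/2})$ with $\eta_t=(t+1)^{-1/2}$. Parts 3 and 4 give $O(T^{-1/4})$ with these step sizes, and $O(T^{-1/3})$ with $\eta_t=(t+1)^{-2/3}$.

In particular, on the action sets treated in \cite{Ahu24}, the curvature, the condition number and the exponential factor all disappear from the time-average bounds. Our second result shows that the rates in parts 1--3 are optimal.

\begin{theorem}\label{thm:lower}
In each statement below, an instance consists of a game, an initial profile and a test function. The parameters $G,L,G_h,L_h$ (with $\omega(r)=r$), $\sup|h|$ and the diameter of $X$ are bounded by an absolute constant.
\begin{enumerate}
\item For every sequence of positive step sizes there is a two-player instance, with compact convex action sets in $\R^9$ and $\R^8$ and linear $h$, such that for all $T\ge1$,
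\[ \Stat_{\sigma_T}(h)\ge\frac1{4T}\sum_{t=0}^{T-1}\min\left\{\sqrt{\eta_t},\,(t+1)^{-1/4}\right\}. \]
\item For every $T$ and all non-increasing step sizes there is an instance on polytopes of total dimension at most $17$ with $\Stat_{\sigma_T}(h)\ge T^{-1/3}/8$.
\item For every $T$ and all non-increasing step sizes there is an instance on an interval or on two discs with $\Loc_{\sigma_T}(h)=\Stat_{\sigma_T}(h)\ge T^{-1/2}/8$.
\end{enumerate}
\end{theorem}

The game in part 1 does not depend on $T$. Its stationary error is at least $T^{-1/4}/4$ at every horizon if $\eta_t=(t+1)^{-1/2}$, and at least $T^{-1/3}/4$ if $\eta_t=(t+1)^{-2/3}$. Thus the stationary guarantee of \cite{Ahu24} does not extend to all convex sets, even with a constant that depends on the game.

\subsection{Proof ideas \& overview}

A projected step has one velocity and two tangent cones, one at each endpoint. For the local guarantee, we compare the velocity with the cone at the point of \emph{arrival}. There both projection errors have the favourable sign, whatever the direction of $\nabla h$. In self-play, shifting time by one round costs little.

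The stationary guarantee is two-sided, so signs do not suffice. On any convex set, the \emph{squared} distance between the velocity and the projected gradient is bounded by a loss of squared speed, which nearly telescopes. This gives the term $B_T$.

To do better, we seek a potential that depends on the normal component of the gradient and on the test direction, and whose increase pays for the error itself. On an acute polyhedron, the constraints that bind in succession change the normal component by mutually orthogonal increments. Our potential is the largest total error over all orders in which constraints could have become binding. By orthogonality it is $1$-Lipschitz, although it is a maximum over exponentially many orders.

For the lower bound, we let the iterates wind around a torus inside a hyperplane $z=0$. At each iterate we cut the action set by a slightly tilted half-space. The cut leaves the whole trajectory unchanged, but it gives the projected gradient a $z$-component of order $\sqrt{\eta_t}$.

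The table lists the resulting rates for the time-average play.

\begin{center}
\begin{tabular}{llll}
\hline\hline
\textbf{Guarantee} & \textbf{Action sets} & \textbf{In \cite{Ahu24}} & \textbf{Here}\\
\hline
Local & closed convex & special cases & $T^{-1/2}$, Section \ref{sec:general}\\
Stationary & differentiable boundary & $C(\text{curvature})\,T^{-1/2}$ & $T^{-1/2}$, Section \ref{sec:smooth}\\
Stationary & acute polyhedra & exponential$\,\cdot\,T^{-1/2}$ & $T^{-1/2}$, Section \ref{sec:acute}\\
Stationary & polyhedra & not covered & $C(X)\,T^{-1/2}$, Section \ref{sec:poly}\\
Stationary & closed convex & not covered & $\Theta(T^{-1/3})$, Sections \ref{sec:general}, \ref{sec:lower}\\
\hline\hline
\end{tabular}
\end{center}

\subsection{Related work}

Local equilibria of non-concave games were studied by Cai, Daskalakis, Luo, Wei and Zheng \cite{CDL24}. The first-order notions used here are due to \cite{Ahu24}. That paper avoids its exponential constant when bounding averages of Lipschitz performance metrics, by passing through the interpolating curve. This device does not apply to the equilibrium constraints of the time-average play, whose integrands are discontinuous.

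Later work concerns \emph{tangential} test functions, those with $\nabla h(x)\in\TC(x)$ everywhere. For these, the local guarantee holds on all convex sets and against adversaries; see \cite{AB25,CDL25} and \cite[Theorem B.1]{Ahu24}. Soleymani, Farina and Jaillet \cite{SFJ26} develop this theory for feasible deviation maps and for other algorithms, and \cite{AZL26} applies it to auctions. These results do not cover non-tangential functions or stationary CCE, for which adversarial time-average guarantees are impossible \cite[Example 1]{Ahu24}. From \cite{AB25,CDL25} we take the idea of using the normal cone at the new iterate.

Several of our tools are classical. The estimates in Lemma \ref{lem:step}(b) are standard for projected gradient methods; compare Calamai and Mor\'e \cite{CM87}. Lemma \ref{lem:max} is the maximum principle for $M$-matrices \cite{FP62}. The proof of Lemma \ref{lem:acute}(c) rederives the fact that projection curves on acute polyhedra follow the projected gradient. This is due to \cite{Ahu24}, and to \cite{MGP20} for the cube and the simplex. The signed sums in Proposition \ref{prop:acute} are analogues of martingale transforms \cite{Bur66}. The convex body in Lemma \ref{lem:norm} is modelled on the one used by Dupuis and Ishii \cite{DI91} for the Skorokhod problem.

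\section{Smooth Games \& Notions of Equilibrium}

For a closed convex set $K\subseteq\R^d$, we write $\Pi_K$ for the Euclidean projection onto $K$. We write $\TC(x)$ and $\NC(x)$ for its tangent and normal cones at $x$; the set will be clear from context. By Moreau's theorem, every $z$ is uniquely the sum of two orthogonal vectors in $\TC(x)$ and $\NC(x)$, namely its projections onto these cones. In particular, the norm of either projection is the distance from $z$ to the other cone. On a product set, cones and projections split over the factors.

\begin{definition}
A \textbf{smooth game} consists of finitely many non-empty closed convex sets $X_i\subseteq\R^{D_i}$ and differentiable utilities $u_i$, such that $g=(\nabla_iu_i)_{i\in N}$ satisfies $\|g(x)\|\le G$ and $\|g(x)-g(y)\|\le L\|x-y\|$ on $X$. A \textbf{test function} is a continuously differentiable $h$ with $\|\nabla h(x)\|\le G_h$ and $\|\nabla h(x)-\nabla h(y)\|\le L_h\omega(\|x-y\|)$ on $X$, where $\omega$ is non-decreasing.

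A distribution $\sigma$ is an $\epsilon$-\textbf{local CCE} for a class of test functions if $\Loc_\sigma(h)\le\epsilon$ throughout the class. It is an $\epsilon$-\textbf{stationary CCE} if $|\Stat_\sigma(h)|\le\epsilon$ throughout the class.
\end{definition}

In terms of the per-player constants of \cite{Ahu24}, one may take $G^2=\sum_iG_i^2$ and $L^2=\sum_iL_i^2$.

\begin{definition}\label{def:play}
\textbf{Projected gradient ascent} in self-play is the sequence $x^{t+1}=\Pi_X[x^t+\eta_tg(x^t)]$, with $x^0\in X$. Its \textbf{interpolating curve} is
\[ x(t+s)=\Pi_X[x^t+s\eta_tg(x^t)],\qquad s\in[0,1]. \]
The distribution $\sigma_T$ is the law of $x^t$ for $t$ uniform in $\{0,\dots,T-1\}$, and $\tilde\sigma_T$ is the law of $x(\tau)$ for $\tau$ uniform in $[0,T]$.
\end{definition}

We regard each $X_i$ as a subset of its affine hull, so that it has non-empty interior. This loses nothing. Projecting $g$ and $\nabla h$ onto the directions of the hull preserves the iterates, the curve, $\Loc$ and $\Stat$, and it does not increase any of the constants.

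\begin{definition}
A closed convex set has a \textbf{differentiable boundary} if each of its normal cones is $\{0\}$ or a ray. It is an \textbf{acute polyhedron} if it equals $\{x:\ip{a_j}{x}\le b_j,\ 1\le j\le m\}$ for non-zero vectors $a_j$ with $\ip{a_j}{a_k}\le0$ whenever $j\ne k$.
\end{definition}

Boxes, orthants and probability simplices are acute.

\section{Projected Gradient Ascent on Arbitrary Convex Sets}\label{sec:general}

\subsection{A single step}

A \emph{step} on a closed convex set $K$ is given by $x\in K$, a vector $g$ and $\eta>0$. We set
\[ x^+=\Pi_K[x+\eta g],\qquad v=(x^+-x)/\eta. \]
We write $g=p+n$ for the decomposition into tangent and normal parts at $x$, and $g=p^++n^+$ for the decomposition at $x^+$. Convexity and the optimality condition for the projection give
\begin{equation}\label{eq:cones}
v\in\TC(x),\qquad -v\in\TC(x^+),\qquad g-v\in\NC(x^+).
\end{equation}

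\begin{lemma}\label{lem:step}
Every step satisfies the following.
\begin{enumerate}
\item[(a)] $\ip{\Pi_{\TC(x^+)}[w]}{g}\le\ip wv$ for every vector $w$.
\item[(b)] $\ip gv\ge\|v\|^2$, \ $\|p-v\|^2\le\|p\|^2-\|v\|^2$, \ and \ $\|p^+\|\le\|v\|\le\|p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w'+w''$ for the tangent and normal parts of $w$ at $x^+$. By \eqref{eq:cones}, $\ip{w'}{g-v}\le0$ and $\ip{w''}{v}\ge0$. Hence $\ip{w'}g\le\ip{w'}v\le\ip wv$, which is (a).

Also by \eqref{eq:cones}, $\ip nv\le0$ and $\ip{g-v}v\ge0$. Thus $\ip pv\ge\ip gv\ge\|v\|^2$. Expanding the square gives $\|p-v\|^2\le\|p\|^2-\|v\|^2$, and so $\|v\|\le\|p\|$. Finally, $\|p^+\|$ is the distance from $g$ to $\NC(x^+)$, a cone that contains $g-v$.
\end{proof}

\subsection{Guarantees for the time-average play \& the curve}

Put $g^t=g(x^t)$ and $w^t=\nabla h(x^t)$. Let $v_t,p_t,n_t,p_t^+,n_t^+$ be the vectors of the step $(x^t,g^t,\eta_t)$ on $X$. Since $\|v_t\|\le G$ and projections are non-expansive,
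\begin{equation}\label{eq:slow}
\|p_{t+1}-p_t^+\|,\ \|n_{t+1}-n_t^+\|\ \le\ \|g^{t+1}-g^t\|\ \le\ GL\eta_t.
\end{equation}
The mean value theorem on each segment $[x^t,x^{t+1}]$ gives
\begin{equation}\label{eq:taylor}
\Big|\sum_{t=0}^{T-1}\ip{w^t}{v_t}-\Delta_T\Big|\le\Omega_T,\qquad
\Big|\sum_{t=0}^{T-1}\ip{w^{t+1}}{v_t}-\Delta_T\Big|\le\Omega_T.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $\ell_t=\ip{\Pi_{\TC(x^t)}[w^t]}{g^t}$. By \eqref{eq:slow} and Lemma \ref{lem:step}(a),
\[ \ell_{t+1}\le\ip{\Pi_{\TC(x^{t+1})}[w^{t+1}]}{g^t}+GG_hL\eta_t\le\ip{w^{t+1}}{v_t}+GG_hL\eta_t. \]
Sum over $0\le t<T$, and use \eqref{eq:taylor} together with $\ell_0-\ell_T\le2GG_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
By Lemma \ref{lem:step}(b) and \eqref{eq:slow},
\[ \|p_{t+1}\|^2-\|v_t\|^2\le\|p_{t+1}\|^2-\|p_t^+\|^2\le2G^2L\eta_t. \]
Since $\|p_0\|\le G$, it follows that
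\begin{equation}\label{eq:energy}
\sum_{t=0}^{T-1}\left(\|p_t\|^2-\|v_t\|^2\right)\le G^2(1+2L\Sigma_T).
\end{equation}
Lemma \ref{lem:step}(b) and the Cauchy--Schwarz inequality now give $G_h\sum_{t<T}\|p_t-v_t\|\le B_T$. As $T\Stat_{\sigma_T}(h)=\sum_{t<T}\ip{w^t}{p_t}$, the claim follows from \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 4]
The curve is Lipschitz on $[0,T]$. At a point of differentiability $\tau\in(t,t+1)$, put
\[ \xi=\dot x(\tau)/\eta_t,\qquad q=\Pi_{\TC(x(\tau))}[g^t],\qquad w=\nabla h(x(\tau)). \]
Both $\xi$ and $-\xi$ lie in $\TC(x(\tau))$, so $\xi$ is orthogonal to $\NC(x(\tau))$. In particular $\ip q\xi=\ip{g^t}\xi$. Firm non-expansiveness of $\Pi_X$ gives $\|\xi\|^2\le\ip{g^t}\xi$. Lemma \ref{lem:step}(b), applied with step size $(\tau-t)\eta_t$, gives $\|q\|\le\|p_t\|$. Therefore $\|q-\xi\|^2\le\|p_t\|^2-\ip{g^t}\xi$, and
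\[ \int_t^{t+1}\|q-\xi\|^2\,d\tau\le\|p_t\|^2-\ip{g^t}{v_t}\le\|p_t\|^2-\|v_t\|^2. \]
By \eqref{eq:energy} and Cauchy--Schwarz, $G_h\int_0^T\|q-\xi\|\,d\tau\le B_T$. By the chain rule, $\int_0^T\ip w\xi\,d\tau=\Delta_T$.

Replacing $g(x(\tau))$ by $g^t$ changes the integrand of $\Stat$ or $\Loc$ by at most $GG_hL\eta_t(\tau-t)$, which integrates to $\frac12GG_hL\Sigma_T$. After this replacement the stationary integrand is $\ip wq$, which is within $G_h\|q-\xi\|$ of $\ip w\xi$. With $w'=\Pi_{\TC(x(\tau))}[w]$, the local integrand is
\[ \ip{w'}{g^t}\le\ip{w'}q\le\ip{w'}\xi+G_h\|q-\xi\|=\ip w\xi+G_h\|q-\xi\|. \]
Integrating proves both bounds.
\end{proof}

\subsection{A per-player reduction for stationary equilibria}

The remaining part of Theorem \ref{thm:main} reduces to a property that can be checked on each action set separately.

\begin{definition}
A \textbf{binding potential} with constant $\kappa$ for a closed convex set $K\subseteq\R^d$ is a function $\Psi:\R^d\times\R^d\to[0,\infty)$ with two properties.
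\begin{enumerate}
\item[(P1)] For all $n$ and $w$, we have $\Psi(0,w)=0$, the function $\Psi(\cdot,w)$ is $\kappa\|w\|$-Lipschitz, and $\Psi(n,\cdot)$ is $\kappa\|n\|$-Lipschitz.
\item[(P2)] For every step on $K$ and every $w$, \ $|\ip w{v-p^+}|\le\Psi(n^+,w)-\Psi(n,w)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reduction}
If each $X_i$ has a binding potential with constant at most $\kappa$, then
\[ |T\Stat_{\sigma_T}(h)-\Delta_T|\le(1+\kappa)E_T. \]
\end{proposition}

\begin{proof}
By Cauchy--Schwarz over the players, the sum $\Psi$ of their potentials is a binding potential for $X$ with constant $\kappa$.

In $\sum_{t<T}\ip{w^t}{p_t}$, shift the index by one at a cost of $2GG_h$, and then replace $p_{t+1}$ by $p_t^+$ using \eqref{eq:slow}. Together with \eqref{eq:taylor}, this gives
\[ |T\Stat_{\sigma_T}(h)-\Delta_T|\le E_T+\sum_{t=0}^{T-1}\left|\ip{w^{t+1}}{v_t-p_t^+}\right|. \]
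By (P2), and then (P1) and \eqref{eq:slow}, the $t$-th term of the last sum is at most
\[ \Psi(n_t^+,w^{t+1})-\Psi(n_t,w^{t+1})\le\Psi(n_{t+1},w^{t+1})-\Psi(n_t,w^t)+\kappa GG_hL\eta_t+\kappa GL_h\omega(G\eta_t). \]
The potentials telescope, and $0\le\Psi(n_t,w^t)\le\kappa GG_h$. So the sum is at most $\kappa E_T$.
\end{proof}

\section{Binding Potentials for Well-Behaved Action Sets}

We construct potentials with $\kappa=1$ for sets with a differentiable boundary and for acute polyhedra, and with finite $\kappa$ for all polyhedra. With Proposition \ref{prop:reduction}, this proves part 2 of Theorem \ref{thm:main}. We use throughout that $v-p^+=n^+-(g-v)$.

\subsection{Action sets with a differentiable boundary}\label{sec:smooth}

\begin{proposition}
If $K$ has a differentiable boundary, then $\Psi(n,w)=\|n\|\|w\|$ is a binding potential with constant $1$.
\end{proposition}

\begin{proof}
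Property (P1) is clear. Since $v\in\TC(x)$ and $\|n\|$ is the distance from $g$ to $\TC(x)$, we have $\|n\|\le\|g-v\|$. For (P2) it thus suffices to show that $\|v-p^+\|=\|n^+\|-\|g-v\|$.

If $\NC(x^+)=\{0\}$, all three norms vanish. Otherwise $\NC(x^+)$ is generated by a unit vector $\nu$. By \eqref{eq:cones}, $g-v=\lambda\nu$ with $\lambda\ge0$, and $\ip\nu v\ge0$. Hence $n^+=(\lambda+\ip\nu v)\nu$, and both sides equal $\ip\nu v$.
\end{proof}

\subsection{Acute polyhedra}\label{sec:acute}

Let $K=\{x:\ip{a_j}x\le b_j,\ 1\le j\le m\}$ be acute, with an interior point $x^\circ$. Let $I(x)$ be the set of constraints active at $x$, so that $\NC(x)$ is generated by $(a_j)_{j\in I(x)}$. Call a set of indices \emph{admissible} if it is contained in $I(x)$ for some $x\in K$.

\begin{lemma}\label{lem:max}
Let $c\in\R^m$, and suppose that $J=\{j:c_j>0\}$ is admissible. If $\ip{a_j}{\sum_kc_ka_k}\le0$ for all $j\in J$, then $c\le0$.
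\end{lemma}

\begin{proof}
Let $y=\sum_{j\in J}c_ja_j$. For $j\in J$ and $k\notin J$ we have $c_jc_k\ip{a_j}{a_k}\ge0$. Hence $\|y\|^2\le\ip y{\sum_kc_ka_k}\le0$, so $y=0$. Choose $x$ with $J\subseteq I(x)$. Then $\ip{a_j}{x^\circ-x}<0$ for all $j\in J$, while $\ip y{x^\circ-x}=0$. Thus $J$ is empty.
\end{proof}

Applying the lemma to $\pm c$ shows that $(a_j)_{j\in S}$ is linearly independent for every admissible $S$. Let $\pi_Sz$ be the projection of $z$ onto the cone generated by these vectors. Then $\pi_Sz=\sum_j\mu_j^S(z)a_j$ for a unique $\mu^S(z)\ge0$ supported in $S$, which is characterised by
\begin{equation}\label{eq:kkt}
\ip{a_j}{z-\pi_Sz}\le0\ \text{ for all }j\in S,\quad\text{with equality if }\mu_j^S(z)>0.
\end{equation}

\begin{lemma}\label{lem:acute}
Let $S$, $S'$ and $J$ be admissible.
\begin{enumerate}
\item[(a)] If $S\subseteq S'$, then $\mu^S(z)\le\mu^{S'}(z)$ for every $z$.
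\item[(b)] If $z$ lies in the cone generated by $(a_j)_{j\in J}$, then $\pi_Sz=\pi_{S\cap J}z$.
\item[(c)] For a step on $K$, let $J$ and $J^+$ be the supports of $\mu=\mu^{I(x)}(g)$ and $\mu^+=\mu^{I(x^+)}(g)$. Then $J\subseteq J^+$, and $g-v$ is a convex combination of the vectors $\pi_Sg$ with $J\subseteq S\subseteq J^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $c=\mu^S(z)-\mu^{S'}(z)$. If $c_j>0$, then \eqref{eq:kkt} gives $\ip{a_j}{\pi_Sz}=\ip{a_j}z\le\ip{a_j}{\pi_{S'}z}$. So Lemma \ref{lem:max} applies.

(b) By (a), the vector $z-\pi_{S\cap J}z=\pi_Jz-\pi_{S\cap J}z$ is a non-negative combination of $(a_j)_{j\in J}$. By acuteness, its inner product with $a_k$ is non-positive for $k\notin J$. Hence $\pi_{S\cap J}z$ satisfies \eqref{eq:kkt} for $S$.

(c) For $s\in(0,\eta]$, let $x(s)=\Pi_K[x+sg]$ and $v(s)=(x(s)-x)/s$. Write $g-v(s)=\sum_j\lambda_j(s)a_j$, with $\lambda(s)\ge0$ supported in $I(x(s))$. We claim that
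\begin{equation}\label{eq:order}
\mu\le\lambda(s)\le\lambda(s')\le\mu^+\qquad\text{for }0<s\le s'\le\eta.
\end{equation}
This follows from three applications of Lemma \ref{lem:max}.
\begin{itemize}
\item For $c=\mu-\lambda(s)$, we have $\sum_kc_ka_k=v(s)-p$. If $c_j>0$, then $j\in J$, so $\ip{a_j}{v(s)}\le0=\ip{a_j}p$.
\item For $c=\lambda(s)-\lambda(s')$, the sum is $v(s')-v(s)$. If $c_j>0$, then $j\in I(x(s))$. With $r=b_j-\ip{a_j}x\ge0$, we get $\ip{a_j}{v(s')}\le r/s'\le r/s=\ip{a_j}{v(s)}$.
\item For $c=\lambda(\eta)-\mu^+$, the sum is $p^+-v$. If $c_j>0$, then $j\in I(x^+)$, so $\ip{a_j}{p^+}\le0\le\ip{a_j}v$.
\end{itemize}

By \eqref{eq:order}, the support $S(s)$ of $\lambda(s)$ lies between $J$ and $J^+$, and $\Lambda(s)=s\lambda(s)$ is non-decreasing. Since $x+sg-x(s)=\sum_{j\in J^+}\Lambda_j(s)a_j$ and these $a_j$ are independent, $\Lambda$ is Lipschitz. For almost every $s\in(0,\eta)$ we therefore have
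\[ g-\dot x(s)=\sum_j\dot\Lambda_j(s)a_j,\qquad\dot\Lambda(s)\ge0. \]
If $j\notin S(s)$, then $\Lambda_j$ attains its minimum at $s$, so $\dot\Lambda_j(s)=0$. If $j\in S(s)$, then $\ip{a_j}{x(\cdot)}$ attains its maximum at $s$, so $\ip{a_j}{\dot x(s)}=0$. By \eqref{eq:kkt}, $g-\dot x(s)=\pi_{S(s)}g$. Averaging over $s$ proves (c).
\end{proof}

The next proposition is the step that removes the exponential constant.

\begin{proposition}\label{prop:acute}
An acute polyhedron has a binding potential with constant $1$, namely
\[ \Psi(n,w)=\max\ \sum_{k=1}^r\left|\ip w{\pi_{S_k}n-\pi_{S_{k-1}}n}\right|, \]
where the maximum is over all finite chains $S_0\subseteq S_1\subseteq\dots\subseteq S_r$ of admissible sets.
\end{proposition}

\begin{proof}
Repeated sets contribute nothing, so the maximum is attained. To prove (P1), fix a chain and signs $\varepsilon_k\in\{-1,1\}$, and define
\[ U(z)=\sum_{k=1}^r\varepsilon_k\left(\pi_{S_k}z-\pi_{S_{k-1}}z\right). \]
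Then $\Psi(n,w)=\max_U\ip w{U(n)}$ and $U(0)=0$. It suffices to show that each $U$ is $1$-Lipschitz.

Given $z$, let $J_k$ be the support of $\mu^{S_k}(z)$, and let $P_k$ be the orthogonal projection onto the span of $(a_j)_{j\in J_k}$. By \eqref{eq:kkt}, $\pi_{S_k}z=P_kz$. By Lemma \ref{lem:acute}(a), the $J_k$ are nested. So the operators $P_k-P_{k-1}$ are orthogonal projections onto mutually orthogonal subspaces, and $\sum_k\varepsilon_k(P_k-P_{k-1})$ has norm at most $1$.

Thus the continuous map $U$ agrees at each point with one of finitely many linear contractions. On a segment, two distinct affine maps agree in at most one point. Every segment therefore splits into finitely many pieces, on each of which $U$ agrees with a single contraction. This proves (P1).

For (P2), take a step, with $J\subseteq J^+$ as in Lemma \ref{lem:acute}(c). The vector $g-n$ is orthogonal to $a_j$ for $j\in J$, and $g-n^+$ is orthogonal to $a_j$ for $j\in J^+$. Hence
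\begin{equation}\label{eq:agree}
\pi_Sn=\pi_Sg\ \text{ for }S\subseteq J,\qquad\pi_Sn^+=\pi_Sg\ \text{ for }S\subseteq J^+.
\end{equation}
Choose a chain attaining $\Psi(n,w)$. By Lemma \ref{lem:acute}(b), we may intersect its sets with $J$. By \eqref{eq:agree}, it then has the same value at $(n^+,w)$ as at $(n,w)$. Given $S$ with $J\subseteq S\subseteq J^+$, append $S$ and $J^+$ to this chain. Since $\pi_{J^+}n^+=n^+$, we obtain
\[ \Psi(n^+,w)\ge\Psi(n,w)+\left|\ip w{n^+-\pi_Sg}\right|. \]
By Lemma \ref{lem:acute}(c), $v-p^+$ is a convex combination of the vectors $n^+-\pi_Sg$. This gives (P2).
\end{proof}

\subsection{General polyhedra}\label{sec:poly}

Without acuteness, constraints can cease to bind even when the gradient is constant. We replace the orthogonality argument by a norm adapted to the facet normals.

\begin{lemma}\label{lem:norm}
For any $a_1,\dots,a_m\in\R^d$ there is a norm $\psi$ with the following property. If $n=\sum_{j\in J}\mu_ja_j$, and if $\mu_j>0$ and $\ip{a_j}e\ge0$ for all $j\in J$, then $\psi(n+e)\ge\psi(n)+\|e\|$.
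\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, it suffices to treat sets $J$ (possibly empty) for which $(a_j)_{j\in J}$ is independent. Extend each such family to a basis $\mathcal B_J$ by adding an orthonormal basis of its orthogonal complement. Let $\mathcal V$ consist of the vectors of all the dual bases and their negatives. Let $\mathcal W$ consist of $\R^d$ and all intersections of hyperplanes $\nu^\perp$ with $\nu\in\mathcal V$.

Write $P_W$ for the orthogonal projection onto $W\in\mathcal W$. By finiteness, there is $\rho\in(0,1/4]$ such that $\|P_W\nu\|\ge4\rho\|\nu\|$ whenever $\nu\in\mathcal V$ and $P_W\nu\ne0$. Define
\[ Y=\left\{y:\|P_Wy\|^2\le1-\rho^{2\dim W}\ \text{ for all }W\in\mathcal W\right\},\qquad\psi_0(z)=\max_{y\in Y}\ip yz. \]
The constraint for $W=\{0\}$ is vacuous. The set $Y$ is a symmetric convex body inside the unit ball, so $\psi_0$ is a norm.

Suppose that $y$ attains $\psi_0(z)$, and that $\ip\nu z>0$ for some $\nu\in\mathcal V$. We claim that $\ip\nu y\ge\rho^d\|\nu\|$. By the optimality conditions, $z$ is a non-negative combination of the vectors $P_Wy$ over the tight constraints with $W\neq\{0\}$. So some tight $W$, of dimension $k\ge1$, has $\ip\nu{P_Wy}>0$. The subspace $W'=W\cap\nu^\perp$ belongs to $\mathcal W$ and has dimension $k-1$. Hence
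\[ \ip\nu{P_Wy}=\|P_W\nu\|\sqrt{\|P_Wy\|^2-\|P_{W'}y\|^2}\ge4\rho\|\nu\|\sqrt{\rho^{2k-2}-\rho^{2k}}\ge2\rho^k\|\nu\|. \]
Tightness and $\|y\|\le1$ also give $\|y-P_Wy\|\le\rho^k$, and the claim follows. Consequently there is $c>0$ such that, in every basis $\mathcal B_J$, each non-zero coordinate of $z$ is matched by a coordinate of $y$ with the same sign and modulus at least $c$.

Now take $z=n+se$, with $s\in(0,1)$ so small that the coordinates of $z$ on $(a_j)_{j\in J}$ are positive. Its coordinate on any other $f\in\mathcal B_J$ is $s\ip fe$. Expanding $y$ in $\mathcal B_J$ gives
\[ \ip ye\ge c\sum_{f\in\mathcal B_J}|\ip fe|\ge c'\|e\|, \]
where $c'>0$ depends only on $a_1,\dots,a_m$. Thus $\psi_0(n+e)\ge\ip y{n+e}\ge\psi_0(n+se)+(1-s)c'\|e\|$. Let $s\downarrow0$ and put $\psi=\psi_0/c'$.
\end{proof}

\begin{proposition}
Every polyhedron has a binding potential whose constant depends only on its facet normals.
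\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:norm} to the outward facet normals, and let $\Psi(n,w)=\psi(n)\|w\|$. Property (P1) holds with $\kappa=\max_{\|z\|=1}\psi(z)$.

Given a step, write $n$ as a positive combination of normals $a_j$ active at $x$. Since $\ip np=0$, each of these satisfies $\ip{a_j}p=0\ge\ip{a_j}v$. The lemma with $e=p-v$ gives $\psi(g-v)\ge\psi(n)$. Next, write $g-v$ as a positive combination of normals active at $x^+$. Each of these satisfies $\ip{a_j}v\ge0\ge\ip{a_j}{p^+}$. The lemma with $e=v-p^+$ gives $\psi(n^+)\ge\psi(g-v)+\|v-p^+\|$. Together these imply (P2).
\end{proof}

\section{Lower Bounds \& Impossibilities}\label{sec:lower}

\subsection{A game with slowly vanishing stationary error}

We prove part 1 of Theorem \ref{thm:lower}. Identify $\R^2$ with $\mathbb C$, keeping the real inner product, and let $\D$ be the closed unit disc. For $y=(y_0,y_1,y_2,y_3)\in\mathbb C^4$, define
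\[ F_j(y)=\left(1+\im(\operatorname{Re}y_3)^j\right)y_j,\qquad j=0,1,2,3. \]
Player 1 chooses $(y,z)$ in a set $X_1\subseteq\D^4\times[-1,1]$ specified below, and player 2 chooses $y'\in X_2=\D^4$. The utilities and the test function are
\[ u_1=\ip y{F(y')},\qquad u_2=\ip{y'}{F(y)},\qquad h=z. \]
These are fixed polynomials, so their parameters on $[-2,2]^{17}$ are absolute constants. Only $X_1$ will depend on the step sizes.

\medskip\noindent\textbf{The trajectory.}
Put $r_t=\eta_t/(1+\eta_t)$ and $\theta_j^0=\pi/3$, and define recursively
\[ c_t=\cos\theta_3^t,\qquad\alpha_j^t=\arctan\left(r_t(c_t)^j\right),\qquad\theta_j^{t+1}=\theta_j^t+\alpha_j^t,\qquad y_j^t=e^{\im\theta_j^t}. \]
Since $y_j^t+\eta_tF_j(y^t)=(1+\eta_t)(1+\im r_t(c_t)^j)y_j^t$, we have
\begin{equation}\label{eq:traj}
y^{t+1}=\Pi_{\D^4}[y^t+\eta_tF(y^t)].
\end{equation}
If $\theta_3^t\in[\pi/3,\pi/2)$, then $0<\alpha_3^t<c_t^3\le c_t\le\pi/2-\theta_3^t$. By induction, $\theta_3^t$ increases within $[\pi/3,\pi/2)$, so $c_t$ decreases within $(0,1/2]$. Moreover $c_{t+1}\ge c_t-c_t^3$. As $(1-u)^{-2}\le1+4u$ on $[0,1/4]$, we get $c_{t+1}^{-2}\le c_t^{-2}+4$. Together with the concavity of $\arctan$ on $[0,\infty)$, this gives
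\begin{equation}\label{eq:speeds}
c_t\ge\frac1{2\sqrt{t+1}},\qquad c_t\,\alpha_{j-1}^t\le\alpha_j^t\le\alpha_{j-1}^t\quad(j=1,2,3).
\end{equation}
The three slower circles keep the trajectory from returning too close to its earlier points.

\medskip\noindent\textbf{The cuts.}
Define
\begin{gather*}
\beta_t=\tfrac18\min\{\eta_t,(t+1)^{-1/2}\},\qquad\delta_t=\sqrt{\beta_t(1-\beta_t)},\\
\nu^t=\left((1+\im\beta_t)y_0^t,\ y_1^t,\ y_2^t,\ y_3^t,\ -\delta_t\right),\qquad H_t=\{(y,z):\ip{\nu^t}{(y,z)}\le4\}.
\end{gather*}
We have $r_t\ge4\beta_t$, and $\arctan r\ge\pi r/4$ on $[0,1]$. With \eqref{eq:speeds}, this gives
\begin{equation}\label{eq:beta}
2\beta_t<\alpha_0^t,\qquad2\beta_t\le c_t/2.
\end{equation}
Set $X_1=(\D^4\times[-1,1])\cap\bigcap_{t\ge0}H_t$. This is a compact convex set with the origin in its interior. The point $(y^t,0)$ lies on the boundary of $H_t$. The next lemma shows that it lies strictly inside all the other half-spaces.

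\begin{lemma}\label{lem:slack}
Let $R(t,s)=4-\ip{\nu^t}{(y^s,0)}$. Then $\inf_{t\ne s}R(t,s)>0$ for every $s$.
\end{lemma}

\begin{proof}
Fix $t\ne s$ and put $\phi_j=\theta_j^s-\theta_j^t$. Then $|\phi_0|\ge\dots\ge|\phi_3|>0$, $|\phi_3|<\pi/6$, and
\[ R(t,s)=(1-\cos\phi_0-\beta_t\sin\phi_0)+\sum_{j=1}^3(1-\cos\phi_j). \]
The first bracket is always at least $1-\sqrt{1+\beta_t^2}\ge-\beta_t^2/2$. We first show that $R(t,s)>0$.

Suppose that $|\phi_0|\le\pi$. If $s<t$, then $\sin\phi_0\le0$. If $s>t$, then $\phi_0\ge\alpha_0^t>2\beta_t$, so $1-\cos\phi_0\ge\frac12\phi_0\sin\phi_0\ge\beta_t\sin\phi_0$. In both cases the first bracket is non-negative, and the term $j=3$ is positive.

Suppose that $|\phi_0|>\pi$, and let $j\ge1$ be the least index with $|\phi_j|\le\pi$. If $c_s\ge c_t/2$, then $c_k\ge c_t/2$ for all $k$ between $s$ and $t$. By \eqref{eq:speeds}, we then have $|\phi_j|\ge\frac12c_t|\phi_{j-1}|\ge c_t/2$. If $c_s<c_t/2$, then $|\phi_j|\ge|\phi_3|\ge c_t-c_s\ge c_t/2$. In either case $2\beta_t\le|\phi_j|\le\pi$ by \eqref{eq:beta}, so
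\[ 1-\cos\phi_j\ge\frac{2\phi_j^2}{\pi^2}\ge\frac{8\beta_t^2}{\pi^2}>\frac{\beta_t^2}2. \]
Again $R(t,s)>0$.

Finally, $R(t,s)\ge1-\cos\alpha_3^s-\beta_t^2/2$ for $t>s$, and $\beta_t\to0$. So the infimum is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
By Lemma \ref{lem:slack}, every $(y^t,0)$ lies in $X_1$. If the projection of a point onto $\D^4\times[-1,1]$ lies in $X_1$, it is also the projection onto $X_1$. So by \eqref{eq:traj}, projected gradient ascent started at $((y^0,0),y^0)$ has the iterates $x^t=((y^t,0),y^t)$.

The vectors $\nu^t$ are bounded. By Lemma \ref{lem:slack}, the set $X_1$ is therefore described near $(y^t,0)$ by the four disc constraints and $H_t$ alone. The origin satisfies these constraints strictly, so the tangent cone is
\begin{equation}\label{eq:tangent}
\left\{(e,\zeta):\ip{y_j^t}{e_j}\le0\text{ for }j=0,\dots,3,\quad\ip{\nu^t}{(e,\zeta)}\le0\right\}.
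\end{equation}
The gradient of player 1 is $(F(y^t),0)=\nu^t+q^t$, where
\[ q^t=\left(\im(1-\beta_t)y_0^t,\ \im c_ty_1^t,\ \im c_t^2y_2^t,\ \im c_t^3y_3^t,\ \delta_t\right). \]
We have $\ip{y_j^t}{q_j^t}=0$ for each $j$, and $\ip{\nu^t}{q^t}=\beta_t(1-\beta_t)-\delta_t^2=0$. Thus $q^t$ is tangent, $\nu^t$ is normal, and the two are orthogonal. By Moreau's theorem, $q^t$ is the projected gradient of player 1. Hence
\[ \Stat_{\sigma_T}(h)=\frac1T\sum_{t=0}^{T-1}\delta_t. \]
Since $\beta_t\le1/8$, we have $\delta_t\ge\frac{\sqrt7}8\min\{\sqrt{\eta_t},(t+1)^{-1/4}\}$, and $\sqrt7/8>1/4$.
\end{proof}

\subsection{No choice of step sizes does better}

Fix $T$ and non-increasing step sizes, and let $k=\lfloor T/2\rfloor$. Small steps fail for a simpler reason: the play is still drifting when the horizon is reached.

\begin{lemma}\label{lem:drift}
If $0<\lambda\le1$ and $\lambda T\eta_k\le1$, there is a one-player instance on $[0,1]$ with $\Loc_{\sigma_T}(h)=\Stat_{\sigma_T}(h)\ge\lambda/8$.
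\end{lemma}

\begin{proof}
Take $u(x)=\lambda x^2/2$, $h(x)=x$ and $x^0=\prod_{s<T}(1+\lambda\eta_s)^{-1}$. For $t<T$, the iterate $x^t=\prod_{s=t}^{T-1}(1+\lambda\eta_s)^{-1}$ is interior, so both integrands equal $\lambda x^t>0$. For the $T-k\ge T/2$ rounds with $t\ge k$, we have $x^t\ge e^{-\lambda T\eta_k}\ge1/e$. The average is thus at least $\lambda/(2e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
If $\eta_k\le T^{-2/3}$, apply Lemma \ref{lem:drift} with $\lambda=T^{-1/3}$. Otherwise, the first $k+1\ge T/2$ terms of the sum in part 1 are each at least $T^{-1/3}$, which gives the bound.

It remains to replace the action sets of part 1 by polytopes. For each player, replace the $j$-th disc by its tangent half-planes at $y_j^0,\dots,y_j^T$, and restrict every real coordinate to $[-2,2]$. Keep only the cuts $H_0,\dots,H_T$. The new sets contain the old ones, and they retain all the inequalities that define the tangent cones at $x^0,\dots,x^T$; see \eqref{eq:tangent}. The tangent and normal cones at these points are therefore unchanged. So are the iterates and $\Stat_{\sigma_T}(h)$.
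\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 3]
If $\eta_k\le T^{-1/2}$, apply Lemma \ref{lem:drift} with $\lambda=T^{-1/2}$. Otherwise put $\gamma=T^{-1/2}/2$, and let two players choose $y,y'\in\D$, with
\[ u_1=\ip y{(\im-\gamma)y'},\qquad u_2=\ip{y'}{(\im-\gamma)y},\qquad h=-|y|^2/2. \]
Start both players at $1$, so that their iterates coincide. The vectors $-y$ and $(\im-\gamma)y$ lie in the tangent cone of $\D$ at $y$. Both integrands therefore equal $\gamma|y^t|^2$. For $t\le k$ we have $\eta_t\ge2\gamma$, so $|1+\eta_t(\im-\gamma)|\ge1$. Hence $|y^t|=1$ for $t\le k$, and the average is at least $\gamma/2$.
\end{proof}

\subsection{The curve guarantee needs self-play}

On its two classes of action sets, \cite{Ahu24} bounds the errors along the interpolating curve even when some players are adversarial, with their actions held fixed within each round. Part 4 of Theorem \ref{thm:main} assumes self-play. The next example shows that this assumption cannot be dropped on general sets.

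\begin{example}
Let $X_1=\{x\in[-1,1]^2:x_2\le0,\ x_1+x_2\le0\}$, $u_1(x,y)=\ip xy$ and $h(x)=x_1$. Player 1 uses a constant step size $\eta<1$ and starts at $(-\eta,0)$. The opponent alternates between $y=(2,1)$ and $y=(-1,0)$.

In the first half of the first round, the curve moves along the edge $x_2=0$ to the origin, and both integrands equal $2$. In the second half it rests at the origin. There $(2,1)$ and $\nabla h$ both project to $(\frac12,-\frac12)$, so both integrands equal $\frac12$. In the second round the curve returns to $(-\eta,0)$, and both integrands equal $-1$. For every even $T$ we thus have $\Delta_T=0$, while $\Loc_{\tilde\sigma_T}(h)=\Stat_{\tilde\sigma_T}(h)=1/8$.
\end{example}

\section{Further Directions}

In self-play, the local guarantee of projected gradient ascent is insensitive to the geometry of the action sets. The stationary guarantee is sensitive to it, and its worst-case exponent falls from $1/2$ to $1/3$. We leave two questions open.

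\subsubsection*{Uniformly well-behaved sets}
By Theorem \ref{thm:lower}, the constants of binding potentials are unbounded over polytopes, even in a fixed dimension. The constant obtained from Lemma \ref{lem:norm} can be very large.
\begin{center}
\emph{Do the strategy polytopes of extensive-form games and of network games admit binding potentials with polynomial constants?}
\end{center}

\subsubsection*{The interpolating curve}
Our self-play lower bounds concern the time-average play, and the $T^{-1/3}$ bound uses the tangent cones exactly at the iterates.
\begin{center}
\emph{Is $T^{-1/3}$ also the optimal self-play rate for the interpolating curve on general convex sets?}
\end{center}

\end{document}
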